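\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mcW}{\mathcal W}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Joint maximum volume coordinates on the Grassmann manifold:\\ bounds, algorithm, and obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting rows of maximum volume gives a Grassmann chart in which all coordinates of one given subspace are bounded by $1$. Interpolation needs one chart for a whole data set, and Jensen and Zimmermann asked how the selection should be generalized to this case. We answer this question.

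For any $d$ subspaces of $\R^n$ of dimension $p$, we replace each selected row by a normalized combination of at most $2d-1$ rows and maximize a product of $d$ determinants. In the resulting chart, all coordinates of all samples are bounded by $\sqrt{\e}\,d$. Among bounds independent of $n$ and $p$, both the sparsity and the coordinate bound have optimal order. An exchange algorithm attains twice this bound in polynomially many arithmetic operations. The same principle extends Auerbach's lemma to $d$ subspaces of equal finite dimension in any normed space, with constant $O(d)$ for complex and $O(d\log d)$ for real scalars.

Plain row selection fails in high dimensions even when all principal angles are arbitrarily small. Three such subspaces may have no common invertible subblock. For two, every common subblock may be exponentially ill-conditioned, and the best attainable conditioning is NP-hard to approximate within $2^{n^{1-\delta}}$ for any fixed $0<\delta<1$.
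\end{abstract}

\noindent\textbf{MSC Classification:} 15A15, 15A60, 46B07, 65D05, 65F35, 68Q17

\section{Introduction}
Functions whose values are subspaces occur in parametric model reduction, where reduced bases are computed at a few parameters and interpolated elsewhere \cite{AF}. The samples are points $\mcU_1,\dots,\mcU_d$ on the Grassmann manifold $\Gr(n,p)$. One usually maps them to a coordinate domain, interpolates there, and maps the result back. This requires a single chart that contains all samples and is well-conditioned at each of them.

Jensen and Zimmermann \cite{JZ} proposed to use charts that avoid the singular value decompositions behind the Riemannian normal coordinates. One selects a set $S$ of $p$ rows of a basis matrix $U\in\R^{n\times p}$ and represents $\spn(U)$ by $UU_S^{-1}$, where $U_S$ is the selected subblock. We call this a \emph{row chart}. If $S$ maximizes the volume $|\det U_S|$, then all entries of $UU_S^{-1}$ have modulus at most $1$ \cite{GTZ,GOSTZ}.

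This guarantee concerns one matrix. For a data set, the method of \cite{JZ} computes one selection per sample and keeps the selection that performs best overall. How to generalize the maximum volume search itself to several matrices is posed as an open question in \cite[Section 5]{JZ}. It is the subject of this paper.

\paragraph{Original contribution}
There are two points to settle: whether a maximum volume principle holds for data sets, and whether it can be realized by selecting rows. The first answer is yes and the second is no.

For the first point, we consider the charts $\spn(U)\mapsto U(W^TU)^{-1}$ with a sparse matrix $W\in\R^{n\times p}$, and we maximize the \emph{joint volume} $\prod_i|\det(W^TU_i)|$. If the columns of $W$ range over the unit vectors with at most $2d-1$ nonzeros, then every coordinate of every sample is bounded by $\sqrt{\e}\,d$ (Theorem~\ref{thm:main}). The samples are arbitrary, and the bound does not depend on $n$ or $p$. For $d=1$ the search is the classical one. Twice the bound is reached after $O(dp\log(2dn))$ column exchanges.

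The principle is not tied to coordinates. Any $d$ subspaces of dimension $p$ in a real normed space have bases of norm at most $4d(1+\log d)$ that are biorthogonal to the \emph{same} $p$ unit functionals. They also have a common complement for which all $d$ projections have norm at most $22d(1+\log d)\sqrt p$ (Theorem~\ref{thm:auerbach}). Both orders are optimal up to the logarithm.

For the second point, we construct three subspaces whose principal angles are $O(p^{-1/4})$ and which lie in no common row chart. We also construct pairs with all principal angles at most $\varepsilon$ for which every row chart has condition number at least $2^{c\varepsilon^4p}$ at one of the two points (Theorem~\ref{thm:fail}). A symmetric norm of the principal angles gives a dimension-independent closeness condition for three subspaces to share a row chart if and only if it dominates the Riemannian distance (Theorem~\ref{thm:norms}). Finally, optimal row selection is NP-hard even for pairs with small principal angles (Theorem~\ref{thm:hard}).

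\paragraph{State of the art and related work}
Niu et al.\ \cite{Niu} avoid the search for a common selection by centering the chart at one sample. This suits localized data, but such a chart omits every sample that has a right principal angle to the reference. The reuse of indices across parameters is also studied for CUR approximation \cite{PN}. We know of no earlier coordinate bound independent of $n$ and $p$ for a sparse chart that serves an arbitrary data set. Four lines of work are closest to ours.
\begin{enumerate}
\item For $d=1$, Theorem~\ref{thm:auerbach} is, up to constants, Auerbach's lemma and the Kadec--Snobar theorem; see \cite{Woj}. Maximizing a determinant over the unit ball of an operator ideal norm is the method of Lewis \cite{Lewis}.
\item For $p=1$, Ball's plank theorem \cite{Ball} gives Theorem~\ref{thm:auerbach}(a) with the sharp constant $d$. Our result holds for all $p$, but does not recover this constant. Noethen \cite{Noethen} constructs common complements in the dual setting of finite codimension. His bounds come from an induction that loses a power of $d$ for each unit of codimension.
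\item Ortega-Moreno \cite{OM} and Zhao \cite{Zhao} showed, by means of trigonometric polynomials, that a maximizer of a product of linear forms on the sphere stays away from their zeros; see also \cite{GKP}. We apply this idea to one column of $W$ at a time, under a sparsity constraint. Polynomials bounded by $(1+|t|)^d$, and the order $d\log d$, appear in Harris' work on Markov inequalities \cite{Harris}.
\item A common invertible subblock is a common base of linear matroids. Its existence can be decided in polynomial time for two matrices \cite{Edmonds} and is NP-complete for three \cite{GJ}. These results involve neither angles nor conditioning. One of our reductions borrows the idea of Tsitsiklis and Blondel \cite{TB} of amplifying the gap between zero and a nonzero integer by repeated multiplication.
\end{enumerate}

\paragraph{Organisation of the paper}
Section~\ref{sec:back} describes the charts and their conditioning. Section~\ref{sec:joint} establishes the joint maximum volume principle. Section~\ref{sec:rows} treats row selection, and Section~\ref{sec:sum} concludes.

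\paragraph{Notation}
We assume $1\le p<n$ and use the following symbols.

\smallskip
{\small
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\
\midrule
$\Gr(n,p)$ & the $p$-dimensional subspaces of $\R^n$\\
$\St(n,p)$ & the real $n\times p$ matrices with orthonormal columns\\
$U_S$, $u_S$, $u(j)$ & rows of $U$ indexed by $S$; entries of $u$ indexed by $S$; entry $j$ of $u$\\
$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or spectral norm; Frobenius norm\\
$\|\cdot\|_q$, $\|\cdot\|_{\max}$ & $\ell^q$ norm of a vector; largest modulus of a matrix entry\\
$e_j$, $\one$, $\e$ & standard unit vector; vector of ones; Euler's number\\
$\Theta(\mcU,\mcV)$ & vector $(\theta_1,\dots,\theta_p)$ of principal angles\\
$\dist(\mcU,\mcV)$ & Riemannian distance $\|\Theta(\mcU,\mcV)\|_2$
\end{tabular}}

\section{Background}\label{sec:back}
We refer to \cite{BZA} for the geometry of $\Gr(n,p)$. If $\mcU=\spn(U)$ with $U\in\St(n,p)$, tangent vectors at $\mcU$ are represented by matrices $\Delta$ with $U^T\Delta=0$, and their length is $\|\Delta\|_F$. If $\mcV=\{u+Ku\mid u\in\mcU\}$ is the graph of a linear map $K:\mcU\to\mcU^\perp$, then the numbers $\tan\theta_k$ are the singular values of $K$.

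\paragraph{Charts}
A matrix $W\in\R^{n\times p}$ of rank $p$ defines a chart
\[
\Psi_W(\mcU)=U(W^TU)^{-1}\quad\text{on}\quad \Omega_W=\{\spn(U)\mid \det(W^TU)\ne0\}.
\]
The value does not depend on the basis $U$. The chart is a bijection onto the affine space $\{B\mid W^TB=I_p\}$, with inverse $B\mapsto\spn(B)$. Up to a fixed affine change of coordinates, it is one of the charts $\Psi^Q$ of \cite[Section 3.1]{JZ}. Row charts are the case where the columns of $W$ are the vectors $e_j$, $j\in S$. For these we write
\[
\kappa_S(\mcU)=\|U_S^{-1}\|=\sup_{0\ne u\in\mcU}\frac{\|u\|}{\|u_S\|},\qquad
\kappa(\mcU_1,\dots,\mcU_d)=\min_{|S|=p}\max_i\kappa_S(\mcU_i),
\]
where $U\in\St(n,p)$ and the value $\infty$ is allowed. The samples lie in a common row chart exactly when $\kappa<\infty$.

\paragraph{Conditioning}
The size of the coordinates controls the condition number of the chart, that is, the norm of its differential.

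\begin{lemma}\label{lem:cond}
Let $B=\Psi_W(\mcU)$. The condition number of $\Psi_W$ at $\mcU$ is at most $\|W\|\|B\|^2$. For a row chart it equals $\kappa_S(\mcU)^2$. If $W^T\tilde B=I_p$, then $\dist(\spn B,\spn\tilde B)\le\|W\|\|B-\tilde B\|_F$.
\end{lemma}
\begin{proof}
The differential is $\Delta\mapsto(I-BW^T)\Delta(W^TU)^{-1}$. The left factor vanishes on $\mcU$, so it attains its norm on $\mcU^\perp$. It has the same norm as the complementary projector $BW^T$ \cite{Szyld}. The right factor has norm $\|B\|$. Thus the condition number is $\|BW^T\|\|B\|$, which gives the first two claims.

Along the segment $B(t)$ from $B$ to $\tilde B$ we have $W^TB(t)=I_p$, so $\sigma_{\min}(B(t))\ge1/\|W\|$. The speed of $\spn B(t)$ is at most $\|\dot B(t)\|_F/\sigma_{\min}(B(t))$, which gives the last claim.
\end{proof}

\section{Joint maximum volume coordinates}\label{sec:joint}
Fix samples $\mcU_i=\spn(U_i)$ with $U_i\in\St(n,p)$, $i=1,\dots,d$. Their \emph{joint volume} with respect to $W$ is
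\[
\vol(W)=\prod_{i=1}^d|\det(W^TU_i)|.
\]
For an integer $s\ge d$, let $\mcW_s$ be the compact set of $n\times p$ matrices whose columns are Euclidean unit vectors with at most $s$ nonzeros. Hadamard's inequality gives $\vol\le1$ on $\mcW_s$. We put
\[
\alpha=\Bigl(1+\frac1{s+1-d}\Bigr)^{d/2},
\]
so that $\alpha\le\sqrt{\e}$ for $s=2d-1$.

\subsection{Basic construction and properties}
Suppose that $\vol(W)>0$. Let $B_i=\Psi_W(\mcU_i)$ have columns $b_{i1},\dots,b_{ip}$, and let $W'$ arise from $W$ by replacing column $k$ with a vector $x$. Then $W'^TB_i$ is the identity with row $k$ replaced by $x^TB_i$. Consequently
\begin{equation}\label{eq:replace}
\frac{\vol(W')}{\vol(W)}=\prod_{i=1}^d|x^Tb_{ik}|,\qquad
\Psi_{W'}(\mcU_i)=B_i-\frac{b_{ik}(x^TB_i-e_k^T)}{x^Tb_{ik}},
\end{equation}
the latter when the denominator is nonzero.

For $d=1$, a large entry of $B_1$ points to a row exchange that increases the volume. For $d>1$, that exchange may destroy the other determinants. The next lemma shows that a suitable rotation towards the new row still increases the product.

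\begin{lemma}\label{lem:rotate}
Let $w,b_1,\dots,b_d\in\R^n$ satisfy $\|w\|=1$ and $w^Tb_i=1$ for all $i$. Suppose that $\beta=|b_1(j)|>1$. Then there is a unit vector $x$ supported in $J=\supp(w)\cup\{j\}$ with
\[
\prod_{i=1}^d|x^Tb_i|\ge\beta/d .
\]
\end{lemma}
\begin{proof}
Let $b$ agree with $b_1$ on $J$ and vanish elsewhere. Since $w^Tb=1$ and $\|b\|\ge\beta>1$, the vectors $b,w$ span a plane. Let $u=b/\|b\|$ and $u'$ be an orthonormal basis of this plane, and put
\[
x(\tau)=u\sin\tau+u'\cos\tau,\qquad g(\tau)=\prod_{i=2}^dx(\tau)^Tb_i,\qquad \tau_r=\frac{(2r-1)\pi}{2d}\quad(1\le r\le d).
\]
The function $g$ takes the value $1$, because the circle $x(\tau)$ passes through $w$. It has the form
$g(\tau)=\e^{-\mathrm i(d-1)\tau}\sum_{l=0}^{d-1}c_l\e^{2\mathrm il\tau}$, and the points $\e^{2\mathrm i\tau_r}$ are rotated $d$th roots of unity. The Cauchy--Schwarz inequality and the discrete Parseval identity give
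\[
1\le\Bigl(\sum_l|c_l|\Bigr)^2\le d\sum_l|c_l|^2=\sum_{r=1}^dg(\tau_r)^2 .
\]
Let $M=\max_r\prod_{i=1}^d|x(\tau_r)^Tb_i|$. Since $x(\tau)^Tb_1=\|b\|\sin\tau$, we obtain
\[
1\le\frac{M^2}{\|b\|^2}\sum_{r=1}^d\frac1{\sin^2\tau_r}=\frac{M^2d^2}{\|b\|^2}.
\]
The last step is the identity $\sum_{r=0}^{d-1}\csc^2(t+r\pi/d)=d^2\csc^2(dt)$ at $t=\pi/(2d)$. Hence one of the $d$ vectors $x(\tau_r)$ is as required.
\end{proof}

The rotation may add one index to the support. We can remove an index again without changing any determinant, at a small cost in the norm.

\begin{lemma}\label{lem:remove}
Let $b_1,\dots,b_d\in\R^n$, and let $x$ be a unit vector with at most $s+1$ nonzeros. There is a vector $y$ with at most $s$ nonzeros such that $\|y\|^d\le\alpha$ and $y^Tb_i=x^Tb_i$ for all $i$.
\end{lemma}
\begin{proof}
We may assume that $J=\supp(x)$ has $s+1$ elements. Let $\Pi$ be the orthogonal projector onto the space of vectors that are supported in $J$ and orthogonal to all $b_i$. Then $\tr\Pi\ge s+1-d>0$. Put $x'=x-\Pi x$. Among the indices with $\Pi_{jj}>0$, choose $j$ to minimize $x'(j)^2/\Pi_{jj}$. This minimum is at most $\|x'\|^2/\tr\Pi$. The vector
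\[
y=x'-\frac{x'(j)}{\Pi_{jj}}\,\Pi e_j
\]
is supported in $J\setminus\{j\}$ and has the same inner products with the $b_i$ as $x$. Its two summands are orthogonal, so $\|y\|^2=\|x'\|^2+x'(j)^2/\Pi_{jj}\le1+1/(s+1-d)$.
\end{proof}

\subsection{The coordinate bound and an exchange algorithm}
To count exchanges we need a starting point whose volume is not too small. The choice of signs in the following construction is Bang's \cite{Bang}.

\begin{lemma}\label{lem:start}
A matrix $W\in\mcW_d$ with $\vol(W)\ge(2d\sqrt n)^{-dp}$ can be computed with $O(dnp^2+d^3p)$ operations.
\end{lemma}
\begin{proof}
Suppose that the columns $w_1,\dots,w_{k-1}$ have been chosen. For each $i$, take a unit vector $f_{ik}\in\mcU_i$ orthogonal to them, and select an index at which $f_{ik}$ has largest modulus. Let $J$ be the set of these at most $d$ indices. The restriction of $f_{ik}$ to $J$ has norm at least $n^{-1/2}$. Let $g_i$ be this restriction, normalized and extended by zero.

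Consider $z=\sum_i\epsilon_ig_i$ with signs $\epsilon_i=\pm1$. If $\epsilon_ig_i^Tz<1/2$, then flipping $\epsilon_i$ increases $\|z\|^2$ by $4-4\epsilon_ig_i^Tz>2$. Since $\|z\|\le d$, after at most $d^2/2$ flips we have $|g_i^Tz|\ge1/2$ for all $i$. The column $w_k=z/\|z\|$ then satisfies $|w_k^Tf_{ik}|\ge1/(2d\sqrt n)$ for all $i$.

With $F_i=(f_{i1},\dots,f_{ip})$, the matrix $W^TF_i=(W^TU_i)(U_i^TF_i)$ is triangular. Hadamard's inequality gives $|\det(U_i^TF_i)|\le1$, and the volume bound follows. For each $k$, one elimination step per sample provides the vectors $f_{ik}$ at total cost $O(dnp)$. The sign search costs $O(d^3)$ when the Gram matrix of the $g_i$ is used.
\end{proof}

\begin{algorithm}[ht]
\caption{Joint maximum volume chart}\label{alg}
\begin{algorithmic}[1]
\Require $U_1,\dots,U_d\in\St(n,p)$ and $s\ge d$
\State Compute $W$ by Lemma~\ref{lem:start}, and set $B_i=U_i(W^TU_i)^{-1}$.
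\While{some entry $B_i(j,k)$ has modulus larger than $2\alpha d$}
\State Apply Lemma~\ref{lem:rotate} to $w_k$ and $b_{1k},\dots,b_{dk}$, with sample $i$ listed first, to obtain $x$.
\State Apply Lemma~\ref{lem:remove} to obtain $y$.
\State Replace $w_k$ by $y/\|y\|$ and update $B_1,\dots,B_d$ by \eqref{eq:replace}.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\mcU_1,\dots,\mcU_d\in\Gr(n,p)$ be arbitrary and let $s\ge d$.
\begin{enumerate}
\item[(a)] If $W$ maximizes $\vol$ on $\mcW_s$, then all samples lie in $\Omega_W$ and
\[
\|\Psi_W(\mcU_i)\|_{\max}\le\alpha d,\qquad i=1,\dots,d .
\]
For $s=2d-1$ the right-hand side is at most $\sqrt{\e}\,d$.
\item[(b)] Algorithm~\ref{alg} stops after at most $dp\log_2(2d\sqrt n)$ exchanges. It returns $W\in\mcW_s$ with $\|\Psi_W(\mcU_i)\|_{\max}\le2\alpha d$ for all $i$. For $s\le2d-1$ it uses $O(d^2p(np+d^2)\log(2dn))$ operations in exact real arithmetic.
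\end{enumerate}
\end{theorem}
\begin{proof}
Let $W\in\mcW_s$ have positive volume, and suppose that column $k$ of some $B_i$ has an entry of modulus $\beta>1$. Since $w_k^Tb_{ik}=1$ for every $i$, Lemmas~\ref{lem:rotate} and~\ref{lem:remove} apply. By \eqref{eq:replace}, replacing $w_k$ with $y/\|y\|$ gives a matrix in $\mcW_s$ whose volume is at least $\beta/(\alpha d)$ times that of $W$.

A maximizer has positive volume by Lemma~\ref{lem:start}, so (a) follows. Each pass of the algorithm at least doubles the volume, which stays between $(2d\sqrt n)^{-dp}$ and $1$. This bounds the number of passes. In one pass, the search and the rank-one updates cost $O(dnp)$. For $s\le2d-1$, the two lemmas work on at most $2d$ indices and cost $O(d^3)$.
\end{proof}

\begin{remark}
For $s=2d-1$, part (a) gives $\|B_i\|_F\le\sqrt{\e}\,d\sqrt{np}$. This is the data set version of the bound $\sqrt{p(n-p)}$ in \cite[Remark 1]{JZ}. Since $\|W\|\le\sqrt p$, Lemma~\ref{lem:cond} bounds the condition number of the chart by $\e d^2np^{3/2}$ at every sample.

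If $L_i$ are the Lagrange polynomials of the nodes, then $\hat B(t)=\sum_iL_i(t)B_i$ satisfies $W^T\hat B(t)=I_p$. Thus $\hat f(t)=\spn\hat B(t)$ is a smooth interpolant that is defined for all $t$. Whenever the sampled function satisfies $f(t)\in\Omega_W$, Lemma~\ref{lem:cond} gives
\[
\dist(f(t),\hat f(t))\le\sqrt p\,\|\Psi_W(f(t))-\hat B(t)\|_F .
\]
The theorem itself does not guarantee $f(t)\in\Omega_W$ between the nodes.
\end{remark}

\subsection{From coordinates to normed spaces}
Theorem~\ref{thm:main} uses Euclidean rotations. In a general normed space only the triangle inequality is available, and the following lemma takes the place of Lemma~\ref{lem:rotate}. We set $\gamma_d=4d(1+\log d)$ for real scalars and $\gamma_d=\e d$ for complex scalars.

\begin{lemma}\label{lem:roots}
If scalars $\beta_1,\dots,\beta_d$ satisfy $\prod_i|1+t\beta_i|\le(1+|t|)^d$ for all scalars $t$, then $|\beta_i|\le\gamma_d$ for all $i$.
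\end{lemma}
\begin{proof}
In the complex case, average the logarithm of the inequality over $|t|=1/d$. Jensen's formula gives $\sum_i\log\max(1,|\beta_i|/d)\le d\log(1+1/d)\le1$, and the claim follows.

In the real case we use the Poisson formula
\[
\frac1\pi\int_\R\frac{\log|1+ct|}{1+t^2}\,dt=\frac12\log(1+c^2),\qquad c\in\R .
\]
With $h=2/\gamma_d\le1/2$ it yields
\begin{align*}
\frac12\sum_i\log(1+h^2\beta_i^2)&\le\frac{2d}\pi\int_0^\infty\frac{\log(1+ht)}{1+t^2}\,dt\\
&\le\frac{2d}\pi\Bigl(\int_0^{1/h}\frac{ht}{1+t^2}\,dt+\int_{1/h}^\infty\frac{\log(2ht)}{t^2}\,dt\Bigr)\\
&=\frac{2dh}\pi\Bigl(\log\frac1h+\frac12\log(1+h^2)+1+\log2\Bigr).
\end{align*}
We have $\log(1/h)\le\log2+2\log d$ and $1+2\log2+\frac12\log\frac54<\frac52$. Hence the last bracket is at most $\frac52(1+\log d)$, and the whole expression is at most $5/(2\pi)<\frac12\log5$. All terms on the left are nonnegative, so $h|\beta_i|<2$.
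\end{proof}

\begin{theorem}\label{thm:auerbach}
Let $\mcU_1,\dots,\mcU_d$ be $p$-dimensional subspaces of a real or complex normed space $X$.
\begin{enumerate}
\item[(a)] There are functionals $w_1,\dots,w_p\in X^*$ of norm $1$ such that each $\mcU_i$ has a basis $b_{i1},\dots,b_{ip}$ with $w_l(b_{ik})=\delta_{lk}$ and $\|b_{ik}\|_X\le\gamma_d$.
\item[(b)] For $X=(\R^n,\|\cdot\|_\infty)$, each $w_k$ can be chosen with at most $d$ nonzeros. The resulting matrix $W$ has columns of $\ell^1$ norm $1$, and $\|\Psi_W(\mcU_i)\|_{\max}\le4d(1+\log d)$ for all $i$.
\item[(c)] If $X$ is real, the $\mcU_i$ have a common closed complement along which the projections onto all $\mcU_i$ have norm at most $22d(1+\log d)\sqrt p$.
\end{enumerate}
\end{theorem}
\begin{proof}
We choose all functionals on the finite-dimensional space $\mcU_1+\dots+\mcU_d$ and extend them to $X$ by the Hahn--Banach theorem. Determinants refer to fixed bases of the $\mcU_i$.

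(a) Maximize $\prod_i|\det((w_1,\dots,w_p)|_{\mcU_i})|$ over functionals of norm at most $1$. A product of nonzero polynomials is nonzero, so the maximum is positive. Hence the biorthogonal bases exist, and $\|w_k\|=1$ by homogeneity. For a unit functional $v$ and a scalar $t$, we may replace $w_k$ by $(w_k+tv)/(1+|t|)$. As in \eqref{eq:replace}, maximality gives
\[
\prod_i|1+t\,v(b_{ik})|\le(1+|t|)^d .
\]
Lemma~\ref{lem:roots} shows $|v(b_{ik})|\le\gamma_d$. Now take the supremum over $v$.

(b) Maximize directly over matrices $W$ with columns in the $\ell^1$ unit ball, and take a maximizer with the fewest nonzeros. The proof of (a) applies to it. If $w_k$ had more than $d$ nonzeros, some $z\ne0$ supported in $\supp(w_k)$ would be orthogonal to all $b_{ik}$. Choose its sign so that $\sum_j\operatorname{sign}(w_k(j))z(j)\le0$. Some term of this sum is negative, so an entry of $w_k+tz$ reaches zero at a first $t>0$. Up to that point the $\ell^1$ norm does not increase, and by \eqref{eq:replace} the volume does not change. This contradicts the choice of $W$.

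(c) Maximize $\prod_i|\det(T|_{\mcU_i})|$ over the compact set of finite sums
\[
T=\sum_jc_j\,v_j(\cdot)\,y_j,\qquad c_j\ge0,\quad\sum_jc_j\le p,
\]
with unit functionals $v_j$ and Euclidean unit vectors $y_j\in\R^p$. The objective is homogeneous of degree $dp$ and its maximum is positive. Thus $\sum_jc_j=p$ at a maximizer $T$.

If $\det M=1$, then $MT$ has the same objective value, so $\sum_jc_j\|My_j\|\ge p$. Differentiating along $M=\exp(tZ)$, with $Z$ symmetric and traceless, shows that $\sum_jc_jy_jy_j^T$ is a multiple of the identity. Its trace is $p$, so it equals $I_p$. For $x\in X$ and a unit vector $y$, the Cauchy--Schwarz inequality now gives
\[
|y^TTx|\le\|x\|_X\sum_jc_j|y^Ty_j|\le\sqrt p\,\|x\|_X .
\]
Hence $\|T\|\le\sqrt p$.

For a unit vector $y$ and a unit functional $v$, put $\beta_i=v((T|_{\mcU_i})^{-1}y)$ and $q(t)=\prod_i(1+t\beta_i)$. Comparing $T$ with $(T+t\,v(\cdot)y)/(1+|t|/p)$ gives
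\[
|q(t)|\le(1+|t|/p)^{dp}\le\e^{d|t|}.
\]
In particular $|q|\le\e^d$ on $[-1,1]$. Chebyshev's growth bound for polynomials of degree at most $d$ then gives $|q(t)|\le(2\e|t|)^d$ for $|t|\ge1$. Together these bounds imply $|q(t)|\le(1+2\e|t|)^d$ on $\R$. By Lemma~\ref{lem:roots}, $|\beta_i|\le2\e\gamma_d$, and so $\|(T|_{\mcU_i})^{-1}\|\le2\e\gamma_d$. The projections $(T|_{\mcU_i})^{-1}T$ share the kernel $\ker T$, and $8\e<22$.
\end{proof}

\subsection{Sharpness of the bounds}
The following examples, for $d\ge2$, give matching lower bounds up to constants and, in the real case of Theorem~\ref{thm:auerbach}, the logarithm.

\paragraph{Sparsity and Theorem~\ref{thm:auerbach}(a)}
Let the $\mcU_i$ be $d$ coordinate subspaces with disjoint supports. If all $W^TU_i$ are invertible, every column of $W$ meets every support. So $d$ nonzeros per column are necessary. If $\|w_k\|_1=1$, then $w_k$ has $\ell^1$ mass at most $1/d$ on one of the supports, and $w_k^Tb_{ik}=1$ forces $\|b_{ik}\|_\infty\ge d$ for that $i$. This holds for real and complex scalars.

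\paragraph{Theorem~\ref{thm:main}}
Take $d$ lines in $\R^2$, spanned by unit vectors $u_i$ at the angles $i\pi/d$. Every unit vector $w$ has $|w^Tu_i|\le\sin(\pi/(2d))$ for some $i$. Then $u_i/(w^Tu_i)$, if defined, has an entry of modulus at least $\sqrt2\,d/\pi$. Thus no bound that is independent of $n$ and $p$ has smaller order than $d$.

\paragraph{Theorem~\ref{thm:auerbach}(c)}
Choose $U\in\R^{m\times p}$ whose rows are unit vectors and form a net so fine that $\|Ux\|_\infty\ge0.9\|x\|$. Let $\mcU_i$ be the copy of $\spn(U)$ in block $i$ of $(\R^{dm},\|\cdot\|_\infty)$. A common complement is the kernel of some $T=(T_1,\dots,T_d)$ with $\delta_i=|\det(T_iU)|>0$.

The zonotope $T_i[-1,1]^m$ has volume $2^p$ times the sum of the moduli of the maximal minors of $T_i$. By the Cauchy--Binet formula and Hadamard's inequality, this is at least $2^p\delta_i$. If all projections have norm at most $C$, then the sum of the $d$ zonotopes lies in the image under $T_iU$ of the Euclidean ball of radius $C/0.9$, for every $i$. Take $i$ with smallest $\delta_i$. The Euclidean unit ball has volume at most $(2\pi\e/p)^{p/2}$, so the Brunn--Minkowski inequality gives $2d\le(C/0.9)\sqrt{2\pi\e/p}$. Hence $C\ge\frac25d\sqrt p$.

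\section{The limits of row selection}\label{sec:rows}
Subspaces with disjoint supports cannot share a row chart, but they are not typical interpolation data. One may hope that row selection succeeds once all principal angles between the samples are small. We show that it does not.

\subsection{Encoding a matrix in two nearby subspaces}
Let $h$ be a power of two, let $m=2h$, and let $H$ be a Hadamard matrix of order $h$. Given $\sigma\in\R^h$ with positive entries, put
\[
G=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},\qquad a=\frac1{\|\sigma\|},\qquad
c=\frac a{\sqrt2}\begin{pmatrix}\sigma\\\sigma\end{pmatrix},\qquad F=\frac1{a\sqrt m}\,G\diag(c).
\]
Then $\|c\|=1$, $Fc=0$ and $\one^TF=0$. Moreover, $F$ is the Kronecker product of $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and $h^{-1/2}H\diag(\sigma)$. Its nonzero singular values are therefore $\sigma_1,\dots,\sigma_h$.

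Let $A\in\R^{N\times N}$, $p=mN$ and $n=2p$. Write vectors of $\R^n$ as $(x_l,y_l)_{l=1}^N$ with $x_l,y_l\in\R^m$. Define
\begin{align*}
\mcU&=\{c^Tx_l=0,\ \ y_l=\eta_l\one/\sqrt m\ \text{ for all $l$, with some }\eta\in\R^N\},\\
\mcV_A&=\{c^Tx_l=a(A\eta)_l,\ \ y_l=\eta_l\one/\sqrt m+Fx_l\ \text{ for all $l$, with some }\eta\in\R^N\}.
\end{align*}
Both subspaces have dimension $p$, and $\mcU$ does not depend on $A$.

Since $c$ has no zero entry, $\kappa_S(\mcU)$ is finite exactly when $S$ omits one index $j_l$ from each $x$-block and contains one index $i_l$ from each $y$-block. Call such a set \emph{admissible}, and put
\[
D_S=\diag(G_{i_1j_1},\dots,G_{i_Nj_N}),\qquad R_S=\|(I+D_SA)^{-1}\|,
\]
with $R_S=\infty$ in the singular case. Every diagonal matrix of signs occurs as some $D_S$.

\begin{lemma}\label{lem:encode}
The nonzero tangents of the principal angles between $\mcU$ and $\mcV_A$ are the nonzero singular values of $aA$, together with $N$ copies of $\sigma_1,\dots,\sigma_h$. Every admissible $S$ satisfies
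\[
\kappa_S(\mcV_A)\ge\sqrt m\,R_S .
\]
If $\sigma_1=\dots=\sigma_h\le1$ and $a\|A\|\le1$, then also $\kappa_S(\mcU)=\sqrt m$ and $\kappa_S(\mcV_A)\le6m(1+R_S)$.
\end{lemma}
\begin{proof}
Because $Fc=0$ and $\one^TF=0$, the space $\mcV_A$ is the graph of the map $\mcU\to\mcU^\perp$ that sends $(x_l,\eta_l\one/\sqrt m)_l$ to $(a(A\eta)_lc,Fx_l)_l$. This gives the angles.

For $v=(x_l,y_l)_l\in\mcV_A$, write $x_l=\tau_le_{j_l}+r_l$ with $r_l(j_l)=0$, and put $z_l=y_l(i_l)$. Then $\|v_S\|^2=\|r\|^2+\|z\|^2$. The vectors $\eta$ and $r$ can be prescribed freely, and they determine $\tau$ through
\begin{equation}\label{eq:tau}
c(j_l)\tau_l=a(A\eta)_l-c^Tr_l .
\end{equation}
Substituting this into $\sqrt m\,z_l=\eta_l+a^{-1}\sum_jG_{i_lj}c(j)x_l(j)$ yields
\begin{equation}\label{eq:key}
\sqrt m\,z=(I+D_SA)\eta+\rho,\qquad \rho_l=\frac1a\sum_j(G_{i_lj}-G_{i_lj_l})\,c(j)\,r_l(j).
\end{equation}
For $r=0$ we get $\|v_S\|=\|(I+D_SA)\eta\|/\sqrt m$. Also $\|v\|\ge\|\eta\|$, since $\eta_l=\one^Ty_l/\sqrt m$. This proves the lower bound.

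Under the additional assumptions, $c=\one/\sqrt m$, which gives $\kappa_S(\mcU)=\sqrt m$ block by block. Further, $\|F\|\le1$ and $\|\rho\|\le2\|r\|/a\le\sqrt{2m}\,\|r\|$. Let $\|v_S\|\le1$ and $R_S<\infty$. Then \eqref{eq:key} gives $\|\eta\|\le\sqrt{3m}\,R_S$, and \eqref{eq:tau} gives $\|x\|\le\sqrt m(\|\eta\|+1)+1$. Finally,
\[
\|v\|\le\|\eta\|+2\|x\|\le3\sqrt m\,\|\eta\|+4\sqrt m\le6m(1+R_S).\qedhere
\]
\end{proof}

The point of the lemma is that $R_S$ does not involve $\sigma$. By taking $h$ large, we can make all entries of $\sigma$ and the number $a=1/\|\sigma\|$ small at the same time, while the matrices $I+DA$ remain unchanged.

\subsection{Nonexistence and exponential ill-conditioning}

\begin{theorem}\label{thm:fail}
\begin{enumerate}
\item[(a)] Let $h$ be a power of two, $p=2h$, and let $\sigma\in\R^h$ have positive entries. There are $\mcU,\mcV_+,\mcV_-\in\Gr(2p,p)$ in no common row chart such that the nonzero entries of $\tan\Theta(\mcU,\mcV_\pm)$ are $\sigma_1,\dots,\sigma_h,1/\|\sigma\|$. In particular, all of them can equal $(2/p)^{1/4}$.
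\item[(b)] Let $0<\varepsilon\le1$. For infinitely many $p$ there are $\mcU,\mcV\in\Gr(2p,p)$ with
\[
\|\Theta(\mcU,\mcV)\|_\infty\le\varepsilon\qquad\text{and}\qquad\kappa(\mcU,\mcV)\ge2^{\varepsilon^4p/16}.
\]
\item[(c)] Let $0<\varepsilon\le1$ and $2<q<\infty$. There is $c_0>0$ such that, for infinitely many $p$, some $\mcU,\mcV\in\Gr(2p,p)$ satisfy $\|\Theta(\mcU,\mcV)\|_q\le\varepsilon$ and $\kappa(\mcU,\mcV)\ge\exp(c_0\,p^{(q-2)/(q+2)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $N=1$ and $A=\pm1$. For each admissible $S$, one of the numbers $1\pm D_S$ is zero, so Lemma~\ref{lem:encode} applies. The last claim is the case $\sigma=h^{-1/4}\one$.

(b) Let $A$ have the entry $2$ on its first subdiagonal and zeros elsewhere. For every sign matrix $D$, the $(N,1)$ entry of $(I+DA)^{-1}$ is $\pm2^{N-1}$. Hence $\kappa(\mcU,\mcV_A)\ge\sqrt m\,2^{N-1}\ge2^N$ if $m\ge4$. Choose $\sigma=\varepsilon\one$ and a power of two $h\in[4\varepsilon^{-4},8\varepsilon^{-4})$. Then $a\|A\|\le2/(\varepsilon\sqrt h)\le\varepsilon$, so all angles are at most $\varepsilon$. Also $N=p/(2h)>\varepsilon^4p/16$.

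(c) Use the same $A$. Let $h$ be the least power of two with $h^{1/2-1/q}\ge2(2N)^{2/q}\varepsilon^{-2}$, and take $\sigma=\varepsilon(2Nh)^{-1/q}\one$. Then $2a\le\varepsilon(2N)^{-1/q}$, so
\[
\|\Theta\|_q^q\le N(2a)^q+Nh\sigma_1^q\le\varepsilon^q .
\]
Since $p=2hN=O(N^{(q+2)/(q-2)})$, the bound $\kappa\ge2^N$ gives the claim.
\end{proof}

\subsection{The role of the Riemannian distance}
The restriction $q>2$ cannot be dropped. This follows from the Cauchy--Binet formula and the volume sampling identity of \cite{AB}, whose short proof we include.

\begin{lemma}\label{lem:cb}
For subspaces in $\Gr(n,p)$ the following hold.
\begin{enumerate}
\item[(a)] If all principal angles of $\mcU,\mcV$ are below $\pi/2$, then $\kappa(\mcU,\mcV)\le2\sqrt{p(n-p+1)}\big/\prod_k\cos\theta_k$.
\item[(b)] If $\sum_i\dist(\mcU,\mcV_i)^2<1$, then $\mcU$ and all $\mcV_i$ lie in a common row chart.
\end{enumerate}
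\end{lemma}
\begin{proof}
For $U,V\in\St(n,p)$, the vectors $(\det U_S)_S$ and $(\det V_S)_S$ have norm $1$. Their inner product has modulus $\omega=\prod_k\cos\theta_k$.

(a) The principal minors of order $p-1$ of $UU^T$ sum to $p$. Each set of $p-1$ rows lies in $n-p+1$ sets $S$, so $\sum_S\|\operatorname{adj}U_S\|_F^2=p(n-p+1)$, and likewise for $V$. Summing over the sets $S$ on which both determinants are nonzero, and using the Cauchy--Schwarz inequality, we get
\[
\omega\,\kappa(\mcU,\mcV)\le\sum_S|\det U_S\det V_S|\bigl(\kappa_S(\mcU)+\kappa_S(\mcV)\bigr)\le2\sqrt{p(n-p+1)}.
\]

(b) Give $S$ the probability $(\det U_S)^2$. By the Cauchy--Schwarz inequality, the event $\det V_S=0$ has probability at most $1-\omega^2\le\sum_k\theta_k^2$. Apply this to each $\mcV_i$ and take a union bound.
\end{proof}

We can now determine which measures of closeness guarantee a common row chart in all dimensions.

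\begin{theorem}\label{thm:norms}
Let $\|\cdot\|_*$ be a norm on finitely supported real sequences that is invariant under permutations and sign changes. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\delta>0$ such that, for all $n$ and $p$, any $\mcU,\mcV_1,\mcV_2\in\Gr(n,p)$ with $\|\Theta(\mcU,\mcV_i)\|_*\le\delta$ for $i=1,2$ lie in a common row chart.
\item[(ii)] There is $C$ with $\|\cdot\|_2\le C\|\cdot\|_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
If (ii) holds, Lemma~\ref{lem:cb}(b) gives (i) with $\delta=1/(2C)$. If (ii) fails, then for every $\delta>0$ there is $\sigma$ with $\|\sigma\|_*<\delta/2$ and $\|\sigma\|_2>2\|e_1\|_*/\delta$. After sign changes and a small perturbation, $\sigma\in\R^h$ has positive entries and $h$ is a power of two. A norm that is invariant under sign changes is monotone in the moduli of the entries. So the triple of Theorem~\ref{thm:fail}(a) satisfies $\|\Theta(\mcU,\mcV_\pm)\|_*\le\|\sigma\|_*+\|e_1\|_*/\|\sigma\|_2<\delta$, and (i) fails.
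\end{proof}

\subsection{The complexity of row selection}
Lemma~\ref{lem:encode} also shows that the failures above are hard to recognize.

\begin{theorem}\label{thm:hard}
Fix rational numbers $\varepsilon,\delta\in(0,1)$. Consider subspaces of $\R^n$, given by rational bases, whose principal angles to the first of them are all at most $\varepsilon$.
\begin{enumerate}
\item[(a)] For three such subspaces, it is NP-hard to decide whether they lie in a common row chart.
\item[(b)] For two such subspaces, it is NP-hard to approximate $\kappa$ within the factor $2^{n^{1-\delta}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be rational and let $M\ge\|A\|$ be a positive integer. Put $a=\varepsilon/M$, let $h$ be the least power of two with $h\ge M^2\varepsilon^{-4}$, and take $\sigma=\one/(a\sqrt h)$. Then all angles are at most $\varepsilon$, and both bounds of Lemma~\ref{lem:encode} apply. With $\eta'=\eta/\sqrt m$, the equations of $\mcV_A$ become
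\[
\one^Tx_l=am(A\eta')_l,\qquad y_l=\eta'_l\one+Gx_l/(am).
\]
So rational bases are computable in time polynomial in $M$ and the size of $A$. We reduce from the NP-complete problems 3-SAT and \textsc{Partition} \cite{GJ}.

(a) Index the coordinates of $\R^N$ by the occurrences of variables in a formula with three literals per clause. A sign matrix $D$ assigns a truth value to each occurrence, with $+1$ meaning true.

Let $A_1$ have one diagonal block per variable, namely $(2I+Z)(2I-Z)^{-1}$, where $Z$ is the cyclic shift $e_l^TZ=e_{l+1}^T$ on the occurrences of that variable. Within a block, row $l$ of $(D+A_1)(2I-Z)$ is $4e_l^T$ if $D_{ll}=1$ and $2e_{l+1}^T$ if $D_{ll}=-1$. Hence $I+DA_1=D(D+A_1)$ is invertible exactly when all occurrences of each variable have the same value.

Let $A_2$ have one diagonal block $\frac13\xi\one^T$ per clause, where $\xi\in\{\pm1\}^3$ lists the signs of its literals. The corresponding block of $I+DA_2$ has determinant $1+\frac13\sum_lD_{ll}\xi_l$. It vanishes exactly when all three literals are false. Both matrices have norm at most $M=3$. By Lemma~\ref{lem:encode}, the subspaces $\mcU,\mcV_{A_1},\mcV_{A_2}$ share a row chart if and only if the formula is satisfiable.

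(b) Given positive integers $q_1,\dots,q_r\le2^b$, \textsc{Partition} asks whether some sum $\sum_k\pm q_k$ is zero. Build a weighted acyclic graph from $L$ consecutive stages, where stage $l$ leads from a vertex $u_{l-1}$ to a vertex $u_l$. It consists of:
\begin{itemize}
\item edges of weight $1$ from $u_{l-1}$ to $r$ middle vertices;
\item an edge of weight $2^{-b}q_k$ from the $k$th middle vertex to a vertex $u_l'$;
\item a path of $b+1$ edges of weight $2$ from $u_l'$ to $u_l$.
\end{itemize}
Let $A(v,u)$ be the weight of the edge from $u$ to $v$. Then $N=1+L(r+b+2)$. All row and column sums of $A$ are at most $M=r+2$, so $\|A\|\le M$.

Entry $(v,u)$ of $(I+DA)^{-1}=\sum_k(-DA)^k$ is a signed sum of the weights of the paths from $u$ to $v$. The paths from $u_{l-1}$ to $u_l'$ contribute the factor $\pm2^{-b}\sum_k\epsilon_kq_k$, where $\epsilon_k$ are the signs of $D$ at the middle vertices of stage $l$.

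If there is no partition, every stage contributes a factor of modulus at least $2$, for every $D$. Entry $(u_L,u_0)$ then shows $\kappa(\mcU,\mcV_A)\ge2^L$.

If there is a partition, use its signs in every stage. An entry vanishes whenever its paths pass through both $u_{l-1}$ and $u_l'$ for some $l$. Every other entry comes from at most one path, whose weight is at most $2^{b+1}$. Thus $R_S\le N2^{b+1}$ for a suitable $S$, and Lemma~\ref{lem:encode} gives $\kappa(\mcU,\mcV_A)\le12n2^b$.

Finally, $n\le LP$ for some $P\ge b+r$ that is polynomial in $b,r$ and independent of $L$. With $L=\lceil P^{2/\delta}\rceil$ we have $n^{1-\delta}\le L^{1-\delta/2}$ and $b\le L^{\delta/2}$. The ratio $2^L/(12n2^b)$ therefore exceeds $2^{2n^{1-\delta}}$ for all sufficiently large instances.
\end{proof}

\begin{remark}
For two subspaces, one additional nonzero per column changes the problem completely. With one nonzero, the best coordinates can be exponentially large and their size is hard to estimate. With two, Theorem~\ref{thm:main} for $d=s=2$ gives coordinates bounded by $4$ for every pair, and Algorithm~\ref{alg} reaches the bound $8$ with $O(np^2\log n)$ operations.
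\end{remark}

\section{Summary and outlook}\label{sec:sum}
The maximum volume principle extends to arbitrary finite data sets on the Grassmann manifold, provided that each selected row is replaced by a combination of $O(d)$ rows. The coordinates of all $d$ samples are then of size $O(d)$, independently of the dimensions, and a suitable chart can be computed by rank-one updates. Row selection alone admits no such guarantee, even under an arbitrarily small fixed bound on the principal angles. These are worst-case statements. They do not contradict the good performance of row selection on the model reduction data in \cite{JZ}.

Three questions remain open. We do not know whether the logarithm in the real case of Theorem~\ref{thm:auerbach} is needed, or whether Ball's constant $d$ holds for all $p$. The largest bound on the principal angles that guarantees a common row chart for three subspaces lies between the orders $p^{-1/2}$ and $p^{-1/4}$, by Lemma~\ref{lem:cb} and Theorem~\ref{thm:fail}. Finally, our analysis of Algorithm~\ref{alg} assumes exact arithmetic, and its behavior in floating point arithmetic has yet to be studied.

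\end{document}
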